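\documentclass[11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[A short proof for LQ control with controlled jump size]
{A short proof for scalar-state cone-constrained LQ control
with regime switching and controlled jump size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shi and Xu solved a stochastic linear-quadratic problem with a scalar state,
regime switching, Poisson jumps of finite intensity, bounded random
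coefficients and nonnegative weights. Its two controls lie in closed cones,
and one of them acts on the jump size. We give a short, self-contained proof
of their theorems. The coupled Riccati system has a unique bounded nonnegative
solution if the control weights are uniformly positive definite. It has a
unique bounded uniformly positive solution in the singular case, where the
terminal weight is uniformly positive and the controlled noise makes up for
any degeneracy of the control weights. In both cases the solution yields the
value and an optimal feedback. The idea is to carry out the verification
argument first, for the Riccati system and its Lipschitz truncations at once.
Comparison theorems, BMO martingales, logarithmic transformations and changes
of measure are then unnecessary, and one argument covers all the cases.
\end{abstract}

\maketitle

\subsection*{Keywords} Linear-quadratic control; cone constraint; regime
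switching; stochastic Riccati equation with jumps; verification.

\subsection*{Mathematics Subject Classification (2020)} 93E20, 60H30, 60J76.

\section{Introduction}

Stochastic linear-quadratic (LQ) control goes back to Wonham \cite{Wo}. With
random coefficients, as in Bismut \cite{Bi}, the Riccati equation becomes a
nonlinear backward stochastic differential equation (BSDE). Kohlmann and Tang
\cite{KT} solved it in dimension one, and Tang \cite{Ta} in the matrix case.
Zhang, Dong and Meng \cite{ZDM} added Poisson jumps. Ding, Wen, Xiong and
Zhang \cite{DWXZ} recently treated jumps together with indefinite weights, by
building the solution from the value function. The controls in these works
are unconstrained.

For a scalar state and a cone constraint, Hu and Zhou \cite{HZ} found two
Riccati equations, one for each sign of the state. Hu, Shi and Xu introduced
regime switching in \cite{HSX} and jumps in \cite{HSXj}. A jump can change the
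sign of the state, so jumps couple the two equations. Shi and Xu \cite{SX}
combined these features with a control that depends on the jump mark, and
solved the resulting system of $2\ell$ coupled BSDEs with jumps, $\ell$ being
the number of regimes. Their existence proof rests on the multidimensional
comparison theorem of \cite{HSXj} and refers to that paper for the passage to
the limit. Their uniqueness proof uses a logarithmic transformation, BMO
estimates and a change of measure for each regime. The singular cases need
separate lower barriers, and the verification theorem comes last. Tang, Li
and Xiong \cite{TLX} have since used truncation and comparison for a related
game.

This paper proves Theorems 3.1, 3.2 and 4.1 of \cite{SX}, which keep their
numbers here, by changing the order of the argument. Restrict the
minimizations in the Riccati system to $|v|\le k$. The resulting Lipschitz
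BSDE gives the value of the same LQ problem under the extra constraint
$|u|\le k|X_-|$, and proving this requires no knowledge of the sign or the
boundedness of its solution. So the It\^o computation that the verification
theorem needs in any case also shows that the approximations are bounded and
monotone, and that the Riccati system has at most one solution in the relevant
class. Monotonicity passes to the values just after a jump, so the jump
integrands converge without any estimate. Only the Brownian integrands remain,
and they are handled one scalar equation at a time. A single coercivity
inequality gives both the lower bound and the admissibility of the feedback,
in all cases.

The ingredients have precedents, and our contribution is their arrangement.
The truncation and the completion of squares are those of \cite{HSXj,SX}.
Deducing uniqueness from the value function is classical \cite{KT,HZ}; the
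authors of \cite{HSX,SX} chose instead to argue purely with BSDEs. Value
functions have also been used to study approximations of other Riccati BSDEs,
for instance in \cite{AKPP}. The coercivity inequality is a simple instance of
the subsolution idea of Du \cite{Du}. The convergence of the Brownian
integrands is Kobylanski's monotone stability argument \cite{Ko}, used
componentwise as in \cite{HSX}. We write it out in full. Beyond basic
stochastic calculus, we rely only on the three standard facts listed at the
end of Section \ref{sec:fm}.

Section \ref{sec:fm} states the problem. Section \ref{sec:ri} solves the
Riccati system, and Section \ref{sec:lq} reads off the optimal control.

\section{Problem formulation}\label{sec:fm}

Fix $T>0$. A complete probability space carries the following mutually
independent objects:
\begin{itemize}
\item an $n_1$-dimensional Brownian motion $W$;
\item Poisson random measures $N_1,\dots,N_{n_2}$ on $\R_+\times\cZ$, each
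with intensity $\mathrm{d}t\,\nu(\mathrm{d}z)$, where $\cZ$ is a Borel subset
of a Euclidean space and $\nu(\cZ)<\infty$;
\item a Markov chain $\alpha$ on $\cM=\{1,\dots,\ell\}$ with generator
$(q_{ii'})$.
\end{itemize}
Let $\tilde N$ be the vector of compensated measures. Let $\mathbb F$ and
$\mathbb F^{W,N}$ be the augmented filtrations generated by $(W,N,\alpha)$ and
by $(W,N)$.

\subsection*{Notation}
The space $S^p$ consists of the c\`adl\`ag adapted processes $Y$ with
$\sup_t|Y_t|\in L^p(\Omega)$. The spaces $L^2$ and $L^{p,\nu}$ consist of the
predictable elements of $L^2(\mathrm{d}\mathbb P\otimes\mathrm{d}t)$ and
$L^p(\mathrm{d}\mathbb P\otimes\mathrm{d}t\otimes\mathrm{d}\nu)$.
Inequalities between c\`adl\`ag processes hold almost surely for all times,
and other inequalities hold almost everywhere. We write
$\E_t=\E[\,\cdot\mid\mathcal F_t]$, and $c$ is a constant that may change from
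line to line. Put $\sigma_1=1$ and $\sigma_2=-1$. For $p=(p_1,p_2)\in\R^2$ and
$x\in\R$, put
\[
p[x]=p_1(x^+)^2+p_2(x^-)^2,\qquad\text{so that}\qquad p[\sigma_j]=p_j .
\]

The real-valued state starts from $X_0=x$, with $\alpha_0=i_0$, and satisfies
\begin{equation}\label{state}
\mathrm{d}X_s=b_s\dd s+\beta_s^\top\dd W_s
+\int_\cZ\gamma_s(z)^\top\tilde N(\mathrm{d}s,\mathrm{d}z),
\end{equation}
where
\[
b=AX_-+B_1^\top u_1+\int_\cZ B_2^\top u_2\dd\nu,\qquad
\beta=CX_-+Du_1,\qquad \gamma=EX_-+Fu_2 .
\]
Along a trajectory, coefficients are evaluated in the current regime
$\alpha_{s-}$. Let $\Pi_a\subset\R^{m_a}$, $a=1,2$, be closed cones, possibly
nonconvex. They contain $0$. The admissible set $\cU$ consists of the
$\mathbb F$-predictable pairs $u=(u_1,u_2)\in L^2\times L^{2,\nu}$ with values
in $\Pi_1\times\Pi_2$. Write
\[
\|u\|^2=|u_1|^2+\int_\cZ|u_2|^2\dd\nu,\qquad
g=QX_-^2+u_1^\top R_1u_1+\int_\cZ u_2^\top R_2u_2\dd\nu .
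\]
The LQ problem is to find and attain
\begin{equation}\label{LQ}
V(x,i_0)=\inf_{u\in\cU}\E\Big[G^{\alpha_T}X_T^2+\int_0^Tg_s\dd s\Big].
\end{equation}

The first assumption is in force throughout.

\begin{assumption}\label{a1}
For each $i\in\cM$ the following data are bounded:
\begin{itemize}
\item $\mathbb F^{W,N}$-predictable processes $A^i,Q^i\in\R$,
$B^i_1\in\R^{m_1}$, $C^i\in\R^{n_1}$, $D^i\in\R^{n_1\times m_1}$ and
$R^i_1\in\R^{m_1\times m_1}$;
\item $\mathbb F^{W,N}$-predictable functions of $(t,\omega,z)$, namely
$B^i_2\in\R^{m_2}$, $E^i\in\R^{n_2}$, $F^i\in\R^{n_2\times m_2}$ and
$R^i_2\in\R^{m_2\times m_2}$;
\item an $\mathcal F^{W,N}_T$-measurable random variable $G^i$.
\end{itemize}
Moreover $Q^i,G^i\ge0$, and $R_1^i,R_2^i$ are symmetric and positive
semidefinite.
\end{assumption}

\begin{assumption}[Standard case]\label{a2}
For some $\delta>0$ and all $i$, $R^i_1\ge\delta I$ and $R^i_2\ge\delta I$.
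\end{assumption}

\begin{assumption}[Singular case]\label{a3}
For some $\delta>0$ and all $i$,
\[
G^i\ge\delta,\qquad R^i_1+(D^i)^\top D^i\ge\delta I,\qquad
R^i_2+(F^i)^\top F^i\ge\delta I .
\]
\end{assumption}

Assumption \ref{a3} contains the three singular cases of \cite{SX}, in which
one summand of each sum is itself at least $\delta I$.

To treat both cases together, call a constant $\eps\ge0$ a \emph{floor} if, for
some $\eta>0$ and all $i$,
\begin{equation}\label{floor}
G^i\ge\eps,\qquad R^i_1+\eps(D^i)^\top D^i\ge\eta I,\qquad
R^i_2+\eps(F^i)^\top F^i\ge\eta I .
\end{equation}
In the standard case $0$ is a floor. In the singular case every
$\eps\in(0,\delta]$ is a floor. If $\eps$ is a floor, so is $\theta\eps$ for
$0<\theta\le1$.

We shall also start the problem from an arbitrary triple $(t,x,i)$. This means
that $X_t=x$ and that $\alpha$ is replaced by a chain, independent of $(W,N)$,
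which stays at $i$ until time $t$ and then has generator $(q_{ii'})$. The
probability space is enlarged if necessary, and $\mathbb F$ and $\cU$ are
defined with this chain. The cost is then
\[
J_t(u;x,i)=\E_t\Big[G^{\alpha_T}X_T^2+\int_t^Tg_s\dd s\Big].
\]

We use the following standard facts.
\begin{enumerate}
\item[(F1)] For semimartingales $Z^1,Z^2$, the equation
$\mathrm{d}X=X_-^+\dd Z^1+X_-^-\dd Z^2$ has a unique solution from each initial
value. So does \eqref{state} for $u\in\cU$ \cite[Theorem V.7]{Pr}. The
Burkholder--Davis--Gundy and Gronwall inequalities give the usual bounds for
\eqref{state}: $X\in S^2$ if $u\in\cU$; $X\in S^4$ if
$|u_1|,|u_2|\le c|X_-|$; and $\E_t\sup_{s\ge t}X_s^2\le cx^2$ if $u=0$.
\item[(F2)] A system of BSDEs driven by $(W,\tilde N)$ has a unique
$\mathbb F^{W,N}$-adapted solution in $S^2\times L^2\times L^{2,\nu}$ if its
terminal value and its generator at zero are square integrable and its
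generator is uniformly Lipschitz, with the $L^2(\nu)$ norm on the jump
variable \cite[Lemma 2.4]{TL}.
\item[(F3)] Let $h(\xi,v)$ be measurable in $\xi$ and continuous in
$v\in\R^m$. Its infimum over $v$ in a fixed nonempty closed set is measurable
in $\xi$. Where the infimum is attained, a minimizer can be chosen measurably
\cite[Theorem 14.37]{RW}.
\end{enumerate}

\section{Solvability of the Riccati equations}\label{sec:ri}

The unknowns are $P^i_j\in\R$, $\Lambda^i_j\in\R^{n_1}$ and
$\Gamma^i_j(z)=(\Gamma^i_{jr}(z))_{r\le n_2}$, for $i\in\cM$ and $j=1,2$. Write
$P^i=(P^i_1,P^i_2)$ and $\Gamma^i_{\cdot r}=(\Gamma^i_{1r},\Gamma^i_{2r})$, and
let $E_r,F_r$ be the $r$-th rows of $E,F$. Omitting the superscript $i$ on the
right, define
\begin{align*}
H^i_{j1}(v)&=v^\top(R_1+P_jD^\top D)v
 +2\sigma_j\big(P_j(B_1+D^\top C)+D^\top\Lambda_j\big)^\top v,\\
H^i_{j2}(v)&=v^\top R_2v+2\sigma_jP_jB_2^\top v\\
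&\quad+\sum_{r=1}^{n_2}\Big\{(P+\Gamma_{\cdot r})\big[\sigma_j(1+E_r)+F_rv\big]
 -(P_j+\Gamma_{jr})-2P_j(E_r+\sigma_jF_rv)\Big\}.
\end{align*}
For $k\in\{0,1,2,\dots,\infty\}$, let $\Pi_a^k=\{v\in\Pi_a:|v|\le k\}$ and
\begin{align*}
f^{i,k}_j(P,\Lambda,\Gamma)
&=(2A^i+|C^i|^2)P^i_j+2(C^i)^\top\Lambda^i_j+Q^i+\sum_{i'\in\cM}q_{ii'}P^{i'}_j\\
&\quad+\inf_{\Pi_1^k}H^i_{j1}+\int_\cZ\inf_{\Pi_2^k}H^i_{j2}\dd\nu .
\end{align*}
Consider, in the filtration $\mathbb F^{W,N}$, the system
\begin{equation}\label{P}
\begin{cases}
\mathrm{d}P^i_{j,t}=-f^{i,k}_j(P_{t-},\Lambda_t,\Gamma_t)\dd t
+(\Lambda^i_{j,t})^\top\dd W_t
+\displaystyle\int_\cZ\Gamma^i_{j,t}(z)^\top\tilde N(\mathrm{d}t,\mathrm{d}z),\\
P^i_{j,T}=G^i,\qquad i\in\cM,\ j=1,2 .
\end{cases}
\end{equation}
We call $k$ its \emph{level}. Level $\infty$ is the Riccati system of \cite{SX}.

\begin{definition}
A solution of the Riccati system is a triple
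$(P,\Lambda,\Gamma)\in S^\infty\times L^2\times L^{\infty,\nu}$ that satisfies
\eqref{P} at level $\infty$, together with $R^i_1+P^i_j(D^i)^\top D^i>0$ for all
$i,j$. It is nonnegative if all $P^i_j$ and all
$P^i_{j,t-}+\Gamma^i_{jr,t}(z)$ are nonnegative. It is uniformly positive if
they are all bounded below by a positive constant.
\end{definition}

Call a triple \emph{regular} if there are a floor $\eps$ and a constant $M$ such
that
\begin{equation}\label{reg}
\eps\le P^i_{j,t}\le M,\qquad \eps\le P^i_{j,t-}+\Gamma^i_{jr,t}(z)\le M
\qquad\text{for all }i,j,r .
\end{equation}
Nonnegative solutions in the standard case are regular, and so are uniformly
positive solutions in the singular case. For a regular triple, $\Gamma$ is
bounded and the constraint $R^i_1+P^i_j(D^i)^\top D^i>0$ holds automatically.

The first lemma is a pointwise statement, with $(t,\omega)$ fixed.

\begin{lemma}\label{lem:H}
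Fix a floor $\eps$ and a constant $M$, and consider arguments
$(P,\Lambda,\Gamma)$ with all $P^i_j$ and $P^i_j+\Gamma^i_{jr}$ in $[\eps,M]$.
For every $k\le\infty$, the function $H^i_{ja}$ attains its infimum over
$\Pi_a^k$. With $c$ independent of $(k,t,\omega)$, all minimizers
$\hat v^i_{ja}$ and the generator satisfy
\begin{equation}\label{growth}
|\hat v^i_{j1}|\le c(1+|\Lambda^i_j|),\qquad |\hat v^i_{j2}|\le c,\qquad
|f^{i,k}_j|\le c(1+|\Lambda^i_j|^2).
\end{equation}
If such arguments $(P^k,\Lambda^k,\Gamma^k)$ converge to $(P,\Lambda,\Gamma)$
along a sequence $k\to\infty$, the last component $\nu$-a.e., then
$f^{i,k}_j(P^k,\Lambda^k,\Gamma^k)\to f^{i,\infty}_j(P,\Lambda,\Gamma)$.
\end{lemma}

\begin{proof}
We have $H^i_{j1}(0)=0$ and $|H^i_{j2}(0)|\le c$. Since $P^i_j\ge\eps$ and
$(P^i+\Gamma^i_{\cdot r})[y]\ge\eps y^2$, condition \eqref{floor} gives
\[
H^i_{j1}(v)\ge\eta|v|^2-c(1+|\Lambda^i_j|)|v|,\qquad
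H^i_{j2}(v)\ge\eta|v|^2-c(1+|v|).
\]
As $\Pi^k_a$ is closed and contains $0$, attainment and \eqref{growth} follow.
Along a convergent sequence all minimizers lie in one ball. For large $k$ we
may therefore minimize over one compact subset of $\Pi_a$, on which the
functions $H^i_{ja}$ converge uniformly. Bounded convergence handles the
integral over $\cZ$.
\end{proof}

\begin{lemma}\label{lem:co}
Let $\eps$ be a floor, with $\eta$ as in \eqref{floor}. There is
$\theta\in(0,1]$ such that, for all $(t,x,i)$, all $u\in\cU$ and all stopping
times $\tau\in[t,T]$,
\[
\E_t\Big[\eps X_\tau^2+\int_t^\tau g\dd s\Big]\ge
\theta\eps x^2+\frac{\theta\eta}{2}\,\E_t\int_t^\tau\|u\|^2\dd s .
\]
\end{lemma}

\begin{proof}
The drift of $X^2$ is $\mu=2X_-b+|\beta|^2+\int_\cZ|\gamma|^2\dd\nu$. By
\eqref{floor} and Young's inequality, there is a constant $\lambda>0$ with
\[
\eps\mu+g\ge\eta\|u\|^2-c\eps|X_-|\,\|u\|-c\eps X_-^2
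\ge\frac\eta2\|u\|^2-\lambda\eps X_-^2 .
\]
Put $\theta=e^{-\lambda T}$ and $\rho_s=e^{\lambda(s-T)}\in[\theta,1]$. The drift
of $\eps\rho_sX_s^2+\int_t^s\rho g$ is then at least $\theta\eta\|u\|^2/2$. Its
local martingale part has an integrable supremum, since $X\in S^2$ and
$u\in\cU$. Stop at $\tau$, take $\E_t$, and use $g\ge0$ and
$\theta\le\rho\le1$.
\end{proof}

The next lemma is the core of the proof. For given $(t,x,i)$, put
$\cU^\infty=\cU$ and
\[
\cU^k=\{u\in\cU:\ |u_1|\le k|X_-|,\ |u_2|\le k|X_-|\},\qquad k<\infty,
\]
where $X$ is the state generated by $u$. At a finite level, the lemma makes no
sign or boundedness assumption on $P$.

\begin{lemma}\label{lem:ver}
Let $(P,\Lambda,\Gamma)\in S^2\times L^2\times L^{2,\nu}$ satisfy \eqref{P} at
level $k\le\infty$. If $k=\infty$, assume that it is regular. Then $H^i_{ja}$,
evaluated at $(P_-,\Lambda,\Gamma)$, has a predictable minimizer
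$\hat v^i_{ja}$ over $\Pi^k_a$. For any such choice and any $(t,x,i)$, the
feedback
\begin{equation}\label{fb}
u^*_{a,s}=\hat v^{\alpha_{s-}}_{1a,s}\,X_{s-}^+
+\hat v^{\alpha_{s-}}_{2a,s}\,X_{s-}^-,\qquad a=1,2,
\end{equation}
determines a unique state and a control $u^*\in\cU^k$, and
\begin{equation}\label{rep}
P^i_t[x]=J_t(u^*;x,i)\le J_t(u;x,i)\qquad\text{for all }u\in\cU^k .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The closed loop.} Minimizers exist by compactness if $k<\infty$, and by
Lemma \ref{lem:H} if $k=\infty$. By (F3) they can be chosen predictably. In
both cases $\hat v^i_{j1}\in L^2$ and $\hat v^i_{j2}$ is bounded. Substituting
\eqref{fb} and $X_-=X_-^+-X_-^-$ in \eqref{state} therefore gives an equation of
the form in (F1). Its solution is c\`adl\`ag, so
$\int_t^T\|u^*\|^2\dd s<\infty$ a.s. At most one term of \eqref{fb} is nonzero,
so $u^*_a\in\Pi_a$. If $k<\infty$, then also $|u^*_a|\le k|X_-|$.

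\smallskip
\emph{The It\^o identity.} Let $u\in\cU^k$ or $u=u^*$, and set
\[
Y_s=P^{\alpha_s}_s[X_s]+\int_t^sg .
\]
It\^o's formula holds for $(y^\pm)^2$, with second derivative
$2\cdot\mathbf 1_{\{\pm y>0\}}$. To see this, apply it to the $C^2$ functions
given by $\varphi_n(0)=\varphi_n'(0)=0$ and $\varphi_n''(y)=2\min(ny^\pm,1)$, and
let $n\to\infty$ by dominated convergence.

By independence, \eqref{P} also holds in $\mathbb F$, and no two of
$\alpha,N_1,\dots,N_{n_2}$ jump together. The process
$\mathbf 1_{\{\alpha_s=i'\}}$ has drift $q_{\alpha_{s-}i'}$. The product rule,
applied to $\sum_{i'}\mathbf 1_{\{\alpha=i'\}}P^{i'}[X]$, now gives
\begin{equation}\label{ito}
Y_s=P^i_t[x]+\int_t^s\phi+\text{a local martingale null at }t,
\end{equation}
with $\phi$ as follows. Write $X,P,\alpha$ for their left limits and omit the
superscript $\alpha$. On $\{\sigma_jX>0\}$,
\begin{align*}
\phi&=g+X^2\Big(\sum_{i'}q_{\alpha i'}P^{i'}_j-f^k_j\Big)
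+P_j(2Xb+|\beta|^2)+2X\Lambda_j^\top\beta\\
&\quad+\sum_r\int_\cZ\Big\{(P+\Gamma_{\cdot r})[X+\gamma_r]
-(P_j+\Gamma_{jr})X^2-2P_jX\gamma_r\Big\}\dd\nu ,
\end{align*}
and on $\{X=0\}$,
\[
\phi=g+\sum_r\int_\cZ(P+\Gamma_{\cdot r})[F_ru_2]\dd\nu .
\]
The jump terms can be compensated because they are pathwise integrable:
$\gamma$ is pathwise bounded if $k<\infty$, and $\Gamma$ is bounded if
$k=\infty$.

On $\{\sigma_jX>0\}$, put $v_a=u_a/|X|\in\Pi^k_a$. Substituting $X=\sigma_j|X|$
and $u_a=|X|v_a$ gives
\[
\phi=X^2\Big\{H_{j1}(v_1)-\inf_{\Pi^k_1}H_{j1}
+\int_\cZ\Big(H_{j2}(v_2)-\inf_{\Pi^k_2}H_{j2}\Big)\dd\nu\Big\}\ge0 .
\]
On $\{X=0\}$, either $k<\infty$, so that $u=0$ and $\phi=0$, or $k=\infty$, and
$\phi\ge0$ by \eqref{reg}. Thus $\phi\ge0$ always. The same formulas show that
$\phi=0$ when $u=u^*$.

\smallskip
\emph{Admissibility of $u^*$.} If $k<\infty$, then $X\in S^4$ by (F1), so
$u^*\in\cU^k$. If $k=\infty$, choose stopping times $\tau_n\uparrow T$ that
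localize \eqref{ito} and satisfy $\int_t^{\tau_n}\|u^*\|^2\dd s\le n$. Apply Lemma
\ref{lem:co} to $u^*\mathbf 1_{(t,\tau_n]}\in\cU$, and use \eqref{reg} and
$\phi=0$:
\[
\frac{\theta\eta}2\,\E\int_t^{\tau_n}\|u^*\|^2\dd s
\le\E\Big[\eps X_{\tau_n}^2+\int_t^{\tau_n}g\dd s\Big]
\le\E\,Y_{\tau_n}=\E\,P^i_t[x]\le Mx^2 .
\]
Monotone convergence gives $u^*\in\cU$.

\smallskip
\emph{Conclusion.} For every $u\in\cU^k$, the variable $\sup_s|Y_s|$ is
integrable. Indeed $(P,X)\in S^2\times S^4$ if $k<\infty$, and
$(P,X)\in S^\infty\times S^2$ if $k=\infty$. So $Y$ is a submartingale, and it is
a martingale when $u=u^*$. Since $\E_tY_T=J_t(u;x,i)$, this proves \eqref{rep}.
\end{proof}

\begin{theorem}\label{th:st}
Under Assumptions \ref{a1} and \ref{a2}, the Riccati system has exactly one
nonnegative solution.
\end{theorem}

\begin{theorem}\label{th:si}
Under Assumptions \ref{a1} and \ref{a3}, the Riccati system has exactly one
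uniformly positive solution.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:st} and \ref{th:si}]
Take the floor $\eps=0$ in the standard case and $\eps=\delta$ in the singular
case, and let $\theta$ be given by Lemma \ref{lem:co}. It suffices to construct
a solution that satisfies \eqref{reg} with the floor $\theta\eps$, and to show
that any two regular solutions coincide.

\smallskip
\emph{Step 1: monotone approximation.} Each $H^i_{ja}(v)$ is affine in
$(P,\Lambda,\Gamma)$, with coefficients that are bounded for $|v|\le k<\infty$.
So $f^{i,k}_j$ is uniformly Lipschitz, and it equals $Q^i$ at zero. By (F2),
\eqref{P} has a solution $(P^k,\Lambda^k,\Gamma^k)$ at each finite level. Lemma
\ref{lem:ver} gives
\[
P^{i,k}_{j,t}=\min_{u\in\cU^k}J_t(u;\sigma_j,i).
\]
The sets $\cU^k$ increase with $k$. They contain the control $0$, whose cost is
at most a constant $M$ by (F1). Every cost is at least $\theta\eps$, by Lemma
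\ref{lem:co} with $\tau=T$ and $G^i\ge\eps$. Hence, componentwise,
\begin{equation}\label{mono}
\theta\eps\le P^{k+1}\le P^k\le M .
\end{equation}
This holds a.s.\ for each $t$, and so for all $t$ by right-continuity.

The same inequalities hold for the values after a jump:
\begin{equation}\label{monoj}
\theta\eps\le P^{i,k+1}_{j,t-}+\Gamma^{i,k+1}_{jr,t}(z)
\le P^{i,k}_{j,t-}+\Gamma^{i,k}_{jr,t}(z)\le M .
\end{equation}
Indeed, at an atom $(t,z)$ of $N_r$, \eqref{monoj} is just \eqref{mono} at time
$t$. So the predictable set where \eqref{monoj} fails a.s.\ contains no atom of
$N_r$. By the compensation formula it is
$\mathrm{d}\mathbb P\otimes\mathrm{d}t\otimes\mathrm{d}\nu$-null. (This is the
usual way to bound $\Gamma$; see \cite[Remark 4.1]{TLX}.)

By \eqref{mono} and \eqref{monoj}, $P^k_-$ and $\Gamma^k$ converge boundedly,
almost everywhere, to predictable limits $\bar P$ and $\Gamma$.

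\smallskip
\emph{Step 2: convergence of $\Lambda^k$.} We follow Kobylanski \cite{Ko}. Fix
$(i,j)$, drop these indices, and let $f^k$ denote the generator evaluated along
the $k$-th solution. By \eqref{growth}, $|f^k|\le K(1+|\Lambda^k|^2)$ with $K>0$
independent of $k$. Define $\psi$ by
\[
\psi(0)=0,\qquad\psi'(y)=\frac{e^{16Ky}-1}{8K},\qquad\text{so that}\qquad
\tfrac12\psi''=1+8K\psi' .
\]
For $m\ge k$, the process $\Delta=P^k-P^m$ takes values in $[0,M]$, where $\psi$
and $\psi'$ are nonnegative and bounded. Also $\Delta_T=0$. In It\^o's formula for
$\psi(\Delta)$, the stochastic integrals are martingales, and the jump
correction is nonnegative because $\psi$ is convex. Therefore
\[
\E\int_0^T\big(1+8K\psi'(\Delta)\big)|\Lambda^k-\Lambda^m|^2\dd t
\le\E\int_0^T\psi'(\Delta)(f^k-f^m)\dd t .
\]
Since $f^k-f^m\le K(2+3|\Lambda^k|^2+2|\Lambda^k-\Lambda^m|^2)$, we obtain
\begin{equation}\label{kob}
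\E\int_0^T\big(1+6K\psi'(\Delta)\big)|\Lambda^k-\Lambda^m|^2\dd t
\le K\,\E\int_0^T\psi'(\Delta)\big(2+3|\Lambda^k|^2\big)\dd t .
\end{equation}

Taking $k=0$ shows that $(\Lambda^m)$ is bounded in $L^2$. Let $\Lambda$ be the
weak limit of a subsequence. Fix $k$ and let $m\to\infty$ along this
subsequence. Then $\psi'(\Delta)\to w_k:=\psi'(P^k_--\bar P)$ boundedly and a.e.
Hence $(1+6K\psi'(\Delta))^{1/2}(\Lambda^k-\Lambda^m)$ converges weakly to
$(1+6Kw_k)^{1/2}(\Lambda^k-\Lambda)$. By weak lower semicontinuity of the norm,
\eqref{kob} remains true with $w_k$ and $\Lambda$ in place of $\psi'(\Delta)$ and
$\Lambda^m$. Now use $3|\Lambda^k|^2\le6|\Lambda^k-\Lambda|^2+6|\Lambda|^2$ and
cancel the common term:
\[
\E\int_0^T|\Lambda^k-\Lambda|^2\dd t
\le K\,\E\int_0^Tw_k\big(2+6|\Lambda|^2\big)\dd t .
\]
As $k\to\infty$, $w_k\to0$ boundedly. So $\Lambda^k\to\Lambda$ in $L^2$.

\smallskip
\emph{Step 3: the limit equation.} Pass to a subsequence along which every
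component of $\Lambda^k$ converges a.e. By Lemma \ref{lem:H},
$f^{i,k}_j(P^k_-,\Lambda^k,\Gamma^k)\to f^{i,\infty}_j(\bar P,\Lambda,\Gamma)$ a.e.
By \eqref{growth} and Step 2 these functions are uniformly integrable, so they
converge in $L^1(\mathrm{d}\mathbb P\otimes\mathrm{d}t)$. The stochastic
integrals in \eqref{P} converge in $S^2$ by Doob's inequality, and $P^k_0$
converges by \eqref{mono}. Thus $P^k$ converges, uniformly in time and in
probability, to a c\`adl\`ag process $P$. Necessarily $P_-=\bar P$. So
$(P,\Lambda,\Gamma)$ satisfies \eqref{P} at level $\infty$. By \eqref{mono} and
\eqref{monoj}, it satisfies \eqref{reg} with the floor $\theta\eps$.

\smallskip
\emph{Step 4: uniqueness.} By Lemma \ref{lem:ver}, every regular solution
satisfies
\[
P^i_{j,t}=\min_{u\in\cU}J_t(u;\sigma_j,i).
\]
This determines the c\`adl\`ag process $P$. The martingale parts of two regular
solutions then differ by a continuous martingale of finite variation, so they
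are equal. By the It\^o isometry, $\Lambda$ and $\Gamma$ are determined too.
\end{proof}

\section{Solution to the LQ problem}\label{sec:lq}

\begin{theorem}
Suppose that Assumption \ref{a1} holds, together with Assumption \ref{a2} or
Assumption \ref{a3}. Let $(P,\Lambda,\Gamma)$ be the solution given by Theorem
\ref{th:st} or Theorem \ref{th:si}, respectively. Then predictable minimizers
$\hat v^i_{ja}$ of $H^i_{ja}$ over $\Pi_a$ exist. For any choice of them, the
feedback \eqref{fb} is admissible and optimal for problem \eqref{LQ}, and
\[
V(x,i_0)=P^{i_0}_{1,0}(x^+)^2+P^{i_0}_{2,0}(x^-)^2 .
\]
\end{theorem}

\begin{proof}
The solution is regular. Apply Lemma \ref{lem:ver} with $k=\infty$ and initial
data $(0,x,i_0)$.
\end{proof}

\end{document}
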